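# Minimax Sample Complexity of Fast Mixing Steady-State Control in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *fast-mixing steady-state* (FMSS) problem, one seeks a policy that induces a target equilibrium distribution $\bar\eta$ and has the largest singular-value gap $\gamma^*$. Corso, Mussi and Metelli (2026) learn such a policy from one offline trajectory, and their main theorem bounds the length needed to estimate the transition model in spectral norm. We first replace that bound with the minimax rate, up to universal constants. We then show that an accurate model does not suffice for their plug-in algorithm, which is inconsistent on a three-state MDP. Our main result is a sample complexity for the control problem itself. For a realizable target, one semidefinite program attains both $\bar\eta$ and $\gamma^*$ to relative accuracy $\varepsilon$ from $\widetilde O(\kappa/(\gamma^*\bar\eta_{\min}\varepsilon^2))$ transitions, where $\kappa$ measures how well the data cover one optimal policy. The bound involves neither the mixing time of the data nor a Hoffman constant, and we prove a lower bound that matches it up to logarithms. A non-convex variant attains the same rate for unrealizable targets.

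## 1. Introduction

Many control tasks are specified by a long-run behavior instead of a reward. In a *Markov decision process* (MDP), this means choosing a policy with a prescribed equilibrium distribution (Akshay et al., 2013), preferably one that gets there quickly. Fast convergence was studied for reversible chains by Boyd et al. (2004), and as a tool for exploration by Tarbouriech & Lazaric (2019) and Mutti & Restelli (2020). Corso, Mussi & Metelli (2026), hereafter CMM, made it the objective of the FMSS problem. They obtained a convex program by minimizing the *second-largest singular value* (SLSV) of the induced chain.

When the transition model $P$ is unknown, their algorithm `FMSS-SV` solves this program for an estimate $\widehat P$ built from one trajectory of a behavioral policy. Their main result (Theorem 5.1) guarantees $\|\widehat P-P\|_2\le2\varepsilon$, with probability $1-\delta$, after

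$$
\widetilde O\left(\frac{(1+t^b_{\rm mix})|\mathcal S||\mathcal A|\ln(1/\delta)}{\eta^b_{\min}\,\xi\,\varepsilon^2}\big(|\mathcal S|+\ln(1/\delta)\big)\right)\tag{1}
$$

steps. Here $t^b_{\rm mix}$, $\eta^b_{\min}$ and $\xi$ are the mixing time, least stationary probability and least action probability of the behavioral policy. Their Theorem 5.4 propagates this error to the SLSV. It involves a Hoffman constant that depends on $\widehat P$, so it does not yield a sample complexity for the control problem.

Other known results do not close this gap. For the largest row-wise total variation error, Wolfer & Kontorovich (2021) showed that mixing enters only additively. Chan et al. (2021) replaced it with cover times, and Banerjee et al. (2022) treated controlled chains. Converting row-wise rates to spectral norm still leaves the factor $|\mathcal S|^2|\mathcal A|$ of (1). Huang & Li (2024) estimate the stationary flow matrix in Frobenius norm, with a relaxation time in the leading term. Bensimon et al. (2026) avoid mixing assumptions for the Rényi divergence rate, a loss that does not control individual rows. On the control side, sharp results for offline (Zurek et al., 2025) and constrained (Wei et al., 2025) average-reward MDPs concern linear functionals of the occupancy measure, which the SLSV is not.

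**Original Contributions.** Table 1 summarizes the rates.

- In Section 4, we prove that `FMSS-SV` is inconsistent. We then give an entrywise perturbation bound for the equilibrium distribution that depends on the *square root* of $1/(\gamma\eta_{\min})$.
- In Section 5.1, we replace (1) with the minimax rate. The leading term improves by a factor of at least $t^b_{\rm mix}|\mathcal S|$.
- In Section 5.2, we prove our main result, a near-minimax sample complexity for FMSS. It requires no full exploration and no bound on $t^b_{\rm mix}$.

The proofs are in Appendices A–D.

*Table 1. Sufficient trajectory lengths. The coverage coefficient satisfies $\kappa\le1/(\eta^b_{\min}\xi)$.*

| Goal | CMM | This paper | Lower bound matches |
|---|---|---|---|
| Model in spectral norm | Equation (1) | $O\Big(\frac{\lvert\mathcal S\rvert\lvert\mathcal A\rvert+\ln(1/\delta)}{\eta^b_{\min}\xi\varepsilon^2}+\frac{t^b_{\rm mix}\ln(\lvert\mathcal S\rvert/\delta)}{\eta^b_{\min}}\Big)$ | up to constants |
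| Target and gap, to relative error $\varepsilon$ | none (Proposition 4.1) | $\widetilde O\Big(\frac{\kappa}{\gamma^*\bar\eta_{\min}\varepsilon^2}\Big)$ | up to logarithms |

## 2. Preliminaries

**Notation.** Ratios and square roots of vectors are entrywise. For a distribution $\eta$, we write $\eta_{\min}=\min_s\eta(s)$ and $D_\eta=\mathrm{diag}(\eta)$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The letters $c,C$ denote positive universal constants.

**Markov Decision Processes.** An MDP has a finite state space $\mathcal S$ with $|\mathcal S|\ge2$, a finite action space $\mathcal A$, and a kernel $P\in\mathbb R^{|\mathcal S||\mathcal A|\times|\mathcal S|}$ with entries $p(s'|s,a)$. A stationary randomized policy $\pi$ induces the chain $P^\pi(s,s')=\sum_a\pi(a|s)p(s'|s,a)$. As in CMM, the following holds throughout.

**Assumption 2.1** (Ergodicity). *Every $P^\pi$ is irreducible and aperiodic.*

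The stationary distribution of $P^\pi$ is denoted by $\eta^\pi$.

**Singular-Value Gap.** For a stochastic matrix $Q$ with stationary distribution $\eta>0$, let

$$
\sigma_2(Q)=\big\|D_\eta^{1/2}QD_\eta^{-1/2}-\sqrt\eta\sqrt\eta^{\top}\big\|_2,\qquad\gamma(Q)=1-\sigma_2(Q).
$$

Equivalently, $\sigma_2(Q)$ is the largest correlation between $f(S_0)$ and $g(S_1)$ in the stationary chain. Define

$$
V_\eta(f,g)=\min_{u\in\mathbb R}\mathbb E_\eta\big[(f-u)^2+(g-u)^2\big]=\mathrm{Var}_\eta f+\mathrm{Var}_\eta g+\tfrac12(\mathbb E_\eta f-\mathbb E_\eta g)^2 .
$$

Expanding the square gives

$$
\sum_{s,s'}\eta(s)Q(s,s')\big(f(s)-g(s')\big)^2\ge\gamma(Q)\,V_\eta(f,g).\tag{2}
$$

Equality holds for a standardized pair of maximal correlation, so $\gamma(Q)$ is the best constant in (2). The case $f=g$ is a Poincaré inequality.

**Data.** We observe $(S_t,A_t,S_{t+1})_{t<T}$, generated by a policy $\pi^b$ from an arbitrary initial distribution. Let $\eta^b=\eta^{\pi^b}$, $x^b(s,a)=\eta^b(s)\pi^b(a|s)$ and $\xi=\min_{s,a}\pi^b(a|s)$. The mixing time $t^b_{\rm mix}$ is the first time at which the worst-case total variation distance to $\eta^b$ is at most $1/8$. The maximal hitting time is $H=\max_{s,z}\mathbb E_s\tau_z$, where $\tau_z=\min\{t\ge0:S_t=z\}$.

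We write $N(s,a)$ for the visit counts and $\check P$ for the empirical kernel, with uniform rows at unvisited pairs. The estimator $\widehat P$ of CMM has entries $(1-\upsilon)\check p(s'|s,a)+\upsilon/|\mathcal S|$.

## 3. Problem Formulation

Fix a target $\bar\eta$ and a divergence $\mathcal D$. Following CMM, define

$$
\tilde\eta\in\arg\min_{\eta\in\{\eta^\pi\}_\pi}\mathcal D(\bar\eta\|\eta),\qquad
\pi^*\in\arg\max_{\pi:\ \eta^\pi=\tilde\eta}\gamma(P^\pi),\qquad\gamma^*=\gamma(P^{\pi^*}).\tag{3}
$$

The target is *realizable* if $\bar\eta=\eta^\pi$ for some $\pi$, and in that case we take $\tilde\eta=\bar\eta$. `FMSS-SV` solves (3) with $\widehat P$ in place of $P$.

The learner must return a policy $\hat\pi$ with

$$
\gamma(P^{\hat\pi})\ge(1-\varepsilon)\gamma^*\tag{4}
$$

whose true equilibrium distribution is nearly as close to $\bar\eta$ as $\tilde\eta$ is. For unrealizable targets we use the following condition.

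**Assumption 3.1.** *If $\eta>0$ and $\|\mu/\eta-1\|_\infty\le1/4$, then $|\mathcal D(\bar\eta\|\mu)-\mathcal D(\bar\eta\|\eta)|\le L\|\mu/\eta-1\|_\infty$.*

This is implied by the $\ell^1$-Lipschitz Assumption 5.2 of CMM. It holds for the KL divergence with $L=4/3$.

We measure the quality of the data by the *coverage coefficient*

$$
\kappa(\pi)=\max_s\sum_a\frac{\pi(a|s)}{x^b(s,a)}\le\frac1{\eta^b_{\min}\xi},
$$

with $0/0=0$. It can be finite even when $\xi=0$.

## 4. Analysis of the Optimization Problem

In this section, we study how (3) reacts to errors in the model. The proofs are in Appendix A.

### 4.1. Instability of the Feasible Policy Space

Sampling noise can raise the rank of the stationarity constraints. The resulting spurious constraint may exclude every good policy, however small the noise is.

**Proposition 4.1** (Inconsistency). *There is an ergodic MDP with three states and two actions in which the uniform target is realizable with $\sigma_2(P^{\pi^*})=0$, and the following holds. Run `FMSS-SV` with uniform $\pi^b$, with $\upsilon\to0$ as $T\to\infty$, and with $\mathcal D$ the squared Euclidean distance or the KL divergence. Its output satisfies*

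$$
\liminf_{T\to\infty}\ \mathbb P\big(\sigma_2(P^{\hat\pi})\ge0.49\big)\ge1/32 .
$$

This does not contradict Theorem 5.4 of CMM, whose Hoffman constant may diverge as $\widehat P\to P$. It shows that a different algorithm is needed.

### 4.2. Stability of a Fast-Mixing Chain

A single chain with a positive gap is much more stable than the feasible set. Define

$$
\Lambda(\eta)=\frac{\ln^2(9/\eta_{\min})}{\eta_{\min}}.
$$

**Theorem 4.2** (Perturbation Bound). *Let $Q,R$ be stochastic matrices on $\mathcal S$. Suppose that $Q$ has stationary distribution $\eta>0$ and $\gamma(Q)>0$. Let $\varepsilon\in(0,1/4]$. If*

$$
\max_{s,s'}\Big(\sqrt{Q(s,s')}-\sqrt{R(s,s')}\Big)^2\le\frac{\varepsilon^2\gamma(Q)}{625\,\Lambda(\eta)},
$$

*then $R$ is irreducible, its stationary distribution $\mu$ satisfies $\|\mu/\eta-1\|_\infty\le\varepsilon$, and $\gamma(R)\ge(1-\varepsilon)\gamma(Q)$.*

Neither reversibility nor a common support is required. Earlier bounds on the relative error assume entrywise relative perturbations (O'Cinneide, 1993), are linear in hitting times (Cho & Meyer, 2000), or sum the sensitivities of all entries (Thiede et al., 2015). The idea that errors of order $\sqrt\gamma$ can be tolerated appears, for Gibbs samplers under structural assumptions, in Lin et al. (2026). Our proof tests the stationarity equation against exponentials of $\mu/\eta$, in the spirit of concentration arguments based on Poincaré inequalities (Aida & Stroock, 1994).

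## 5. Learning Setting

In this section, we first settle the estimation problem behind (1) and then turn to control.

### 5.1. Sample Complexity of Model Estimation

**Theorem 5.1** (Upper Bound). *Let $\xi>0$ and $\varepsilon,\delta\in(0,1)$. If*

$$
T\ge C\left(\frac{|\mathcal S||\mathcal A|+\ln(1/\delta)}{\eta^b_{\min}\xi\varepsilon^2}+H\ln\frac{|\mathcal S|}{\delta}\right),
$$

*then $\|\check P-P\|_F\le\varepsilon$ with probability at least $1-\delta$. On this event, $\|\widehat P-P\|_2\le2\varepsilon$ for every $0\le\upsilon\le\varepsilon/(2\sqrt{|\mathcal S||\mathcal A|})$. Moreover, $H\le\frac43t^b_{\rm mix}/\eta^b_{\min}$.*

The estimator and assumptions are those of CMM. The proof separates the cost of visiting a pair from the cost of estimating its row, as Wolfer & Kontorovich (2021) and Chan et al. (2021) do. Every term is necessary, including the logarithms.

**Theorem 5.2** (Lower Bound). *Let $|\mathcal S|\ge4$, $|\mathcal A|\ge2$, $b\le1/(4|\mathcal S|)$, $\xi_0\le1/|\mathcal A|$, $\varepsilon\le1/64$ and $\delta\le1/8$, and let $\tau\ge6$ be an integer. Suppose that an estimator has spectral-norm error at most $2\varepsilon$, with probability at least $1-\delta$, on every instance with $\eta^b_{\min}\ge b$, $\xi\ge\xi_0$ and $t^b_{\rm mix}\le\tau$. Then*

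$$
T\ge c\left(\frac{|\mathcal S||\mathcal A|+\ln(1/\delta)}{b\,\xi_0\,\varepsilon^2}+\frac\tau b\ln\frac{|\mathcal S|}\delta\right).
$$

### 5.2. Sample Complexity of FMSS Control

Our algorithm optimizes jointly over the policy and a plausible model, following the optimism principle (Jaksch et al., 2010). It keeps only the candidates to which Theorem 4.2 applies. Set

$$
\iota=\ln\frac{6|\mathcal S|^2|\mathcal A|}{\delta},\qquad
\beta(s,a)^2=\frac{4\iota}{\max\{N(s,a),4\iota\}},\qquad
U(\pi)=\max_s\sum_a\pi(a|s)\beta(s,a)^2 .
$$

Let $\mathcal Q$ be the set of kernels $Q$ with $|\sqrt{q(s'|s,a)}-\sqrt{\check p(s'|s,a)}|\le\beta(s,a)$ for all $s,a,s'$. A triple $(\eta,\pi,Q)$ is *certified* if $Q\in\mathcal Q$, the distribution $\eta>0$ is stationary for $Q^\pi$, and

$$
2500\,\Lambda(\eta)\,U(\pi)\le\varepsilon^2\gamma(Q^\pi).\tag{5}
$$

Condition (5) bounds $\eta_{\min}$ away from zero. The certified triples therefore form a compact set.

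> **Algorithm 1: `Certified FMSS`.**
>
> **Input:** target $\bar\eta$, trajectory, $\varepsilon$, $\delta$.
>
> 1. *Realizable mode:* the candidates are the certified triples with $\eta=\bar\eta$.
> 2. *General mode:* let $\widehat{\mathcal D}$ be the minimum of $\mathcal D(\bar\eta\|\eta)$ over certified triples. The candidates are the certified triples with $\mathcal D(\bar\eta\|\eta)\le\widehat{\mathcal D}+L\varepsilon$.
> 3. Return the policy $\hat\pi$ of a candidate that maximizes $\gamma(Q^\pi)$. Report failure if there is no candidate.

The realizable mode is a single semidefinite program in the extended occupancy variables of Rosenberg & Mansour (2019). For $y(s,a,s')\ge0$, put $x(s,a)=\sum_{s'}y(s,a,s')$ and $F(s,s')=\sum_ay(s,a,s')$. The program maximizes $g$ subject to

$$
\begin{aligned}
&F\mathbf 1=F^\top\mathbf 1=\bar\eta,\qquad\big\|D_{\bar\eta}^{-1/2}FD_{\bar\eta}^{-1/2}-\sqrt{\bar\eta}\sqrt{\bar\eta}^\top\big\|_2\le1-g,\\
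&\big(\sqrt{\check p(s'|s,a)}-\beta(s,a)\big)_+^2\,x(s,a)\le y(s,a,s')\le\big(\sqrt{\check p(s'|s,a)}+\beta(s,a)\big)^2x(s,a),\\
&2500\,\Lambda(\bar\eta)\textstyle\sum_ax(s,a)\beta(s,a)^2\le\varepsilon^2g\,\bar\eta(s).
\end{aligned}
$$

One recovers $\pi(a|s)=x(s,a)/\bar\eta(s)$ and $q(s'|s,a)=y(s,a,s')/x(s,a)$, with $q=\check p$ where $x=0$.

The following is our main result.

**Theorem 5.3** (Sample Complexity of FMSS). *Let $\varepsilon\in(0,1/4]$ and $\delta\in(0,1)$. Let $(\tilde\eta,\pi^*)$ be any solution of (3) with $\gamma^*>0$, and suppose that*

$$
T\ge120000\,\frac{\kappa(\pi^*)}{\gamma^*\,\tilde\eta_{\min}\,\varepsilon^2}\,\ln^2\!\Big(\frac9{\tilde\eta_{\min}}\Big)\ln\frac{6|\mathcal S|^2|\mathcal A|}\delta.\tag{6}
$$

*With probability at least $1-\delta$, the following statements hold.*

*(a) If $\bar\eta$ is realizable, the realizable mode returns a policy that satisfies (4) and $\|\eta^{\hat\pi}/\bar\eta-1\|_\infty\le\varepsilon$.*

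*(b) Under Assumption 3.1, the general mode returns a policy that satisfies (4) and $\mathcal D(\bar\eta\|\eta^{\hat\pi})\le\mathcal D(\bar\eta\|\tilde\eta)+2L\varepsilon$.*

The behavioral mixing time is absent from (6), even as an additive term. The reason is that a behavioral chain which covers a fast-mixing policy has small hitting times (Lemma B.1). In case (a), the bound of Fill (1991, Theorem 2.1) gives, for every $t$,

$$
\max_s\big\|(P^{\hat\pi})^t(s,\cdot)-\bar\eta\big\|_{\rm TV}\le\varepsilon+\bar\eta_{\min}^{-1/2}\big(1-(1-\varepsilon)\gamma^*\big)^t .
$$

For comparison, combining row-wise estimation with the bound of Cho & Meyer (2000) calls for row accuracy of order $\varepsilon\gamma^*\bar\eta_{\min}$. This costs about $|\mathcal S|/(\eta^b_{\min}\xi(\gamma^*\bar\eta_{\min}\varepsilon)^2)$ samples. Up to logarithms, (6) is smaller by a factor of at least $|\mathcal S|/(\gamma^*\bar\eta_{\min})$. For nearly uniform data and target, (6) is $\widetilde O(|\mathcal S|^2|\mathcal A|/(\gamma^*\varepsilon^2))$.

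We also obtain an explicit bound on the SLSV suboptimality, the quantity that motivates Theorem 5.4 of CMM.

**Corollary 5.4.** *Let $\xi>0$ and let $\bar\eta$ be realizable. Run the realizable mode without constraint (5), returning any policy in case of failure. For every $T$, with probability at least $1-\delta$,*

$$
\sigma_2(P^{\hat\pi})-\sigma_2(P^{\pi^*})\le1400\sqrt{\frac{\gamma^*\Lambda(\bar\eta)\,\iota}{\eta^b_{\min}\,\xi\,T}}.
$$

Finally, the rate (6) is necessary even for a learner that ignores the target and only has to achieve the gap.

**Theorem 5.5** (Lower Bound for FMSS). *Let $|\mathcal S|\ge4$, $|\mathcal A|\ge3$, $K\ge4|\mathcal S||\mathcal A|$, $m\le1/(8|\mathcal S|)$, $\gamma\le1/4$ and $\varepsilon\le1/64$. There is a family of ergodic MDPs, with a common known behavioral policy and a common realizable target, such that*

$$
\frac1{\eta^b_{\min}\xi}\le K,\qquad t^b_{\rm mix}\le3,\qquad\bar\eta_{\min}\ge m,\qquad\gamma^*\ge\gamma,
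$$

*and every learner that achieves (4) with probability at least $3/4$ on each member needs $T\ge cK/(\gamma m\varepsilon^2)$.*

Every instance has $1/(\eta^b_{\min}\xi)\ge|\mathcal S||\mathcal A|$ and $\bar\eta_{\min}\le1/|\mathcal S|$. The theorem thus covers the whole range of $K$, $m$ and $\gamma$, up to constants.

## 6. Conclusions

We determined the minimax trajectory length for estimating the transition model up to constants, and for FMSS control up to logarithms. The control result needs a change of algorithm, because imposing exact stationarity in an estimated model is inconsistent. Two questions remain open: (i) whether the logarithmic factors in (6) are necessary; and (ii) whether the same rate is attainable in polynomial time for unrealizable targets, where our general mode solves a non-convex problem.

## A. Analysis of the Optimization Problem

### A.1. Proof of Proposition 4.1

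At every state, let $p(\cdot|s,a)=(\frac13,\frac13,\frac13)\pm\frac14(1,-1,0)$, with the plus sign for $a=1$ and the minus sign for $a=2$. Writing $u(s)=\pi(1|s)-\pi(2|s)$, we have

$$
P^\pi=\tfrac13\mathbf 1\mathbf 1^\top+\tfrac14\,u\,(1,-1,0).
$$

The uniform policy realizes the uniform target with $\sigma_2=0$.

By the central limit theorem for transition counts (Billingsley, 1961), the six variables $\sqrt T(\hat p(3|s,a)-\frac13)$ converge jointly to independent, centered, non-degenerate Gaussians. This has two consequences.

- With probability tending to $1/32$, all six have the same strict sign. Then no policy gives state $3$ mass $1/3$ under $\widehat P$, so the projected target $\hat\eta$ differs from $\bar\eta$.
- Let $d_s=\hat p(\cdot|s,1)-\hat p(\cdot|s,2)$. Then $d_s(1)\to1/2$, while the three variables $\sqrt T d_s(3)$ converge in law to independent non-degenerate Gaussians. With probability tending to one, any two of the $d_s$ therefore span the plane of zero-sum vectors. With probability tending to one, $\widehat P$ is also entrywise positive.

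Work on these events, and suppose that $\hat\pi$ randomizes at two states $s\ne s'$. For a distribution $\eta$ near $\hat\eta$, the residual $\eta-(\widehat P^{\hat\pi})^\top\eta$ is a small zero-sum vector. It thus equals $\alpha\eta(s)d_s+\alpha'\eta(s')d_{s'}$ with $\alpha,\alpha'$ small. Adding $\alpha,\alpha'$ to $\hat\pi(1|s),\hat\pi(1|s')$ realizes $\eta$ under $\widehat P$. We could then move $\hat\eta$ toward $\bar\eta$ and strictly decrease the convex function $\mathcal D(\bar\eta\|\cdot)$, a contradiction. Hence $\hat\pi$ is deterministic at two or more states, and $\|u\|_2\ge\sqrt2$.

The stationary distribution of the uniform policy under $\widehat P$ tends to $\bar\eta$ in probability, so $\hat\eta\to\bar\eta$. All entries of every $P^\pi$ are at least $1/12$, so stationary distributions are continuous in the kernel, uniformly over $\pi$. It follows that $\eta^{\hat\pi}\to\bar\eta$. On the events above,

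$$
\sigma_2(P^{\hat\pi})=\big\|P^{\hat\pi}-\tfrac13\mathbf 1\mathbf 1^\top\big\|_2+o_{\mathbb P}(1)=\tfrac{\sqrt2}4\|u\|_2+o_{\mathbb P}(1)\ge\tfrac12-o_{\mathbb P}(1).\qquad\square
$$

### A.2. Proof of Theorem 4.2

Put $m=\eta_{\min}$, $\gamma=\gamma(Q)$, $\ell=\ln(9/m)$, $\theta=\varepsilon/(25\ell)$ and $\beta=\theta\sqrt{\gamma m}$. Since $m\le1/2$, we have $\ell>2\sqrt2$ and $\theta<1/9$. The hypothesis says that $|\sqrt R-\sqrt Q|\le\beta$ entrywise, so

$$
|R-Q|\le2\beta\sqrt Q+\beta^2.\tag{7}
$$

All sums below run over $(s,s')$, and $\nabla f=f(s')-f(s)$.

*Step 1: an energy inequality.* Let $\mu$ be any stationary distribution of $R$. Put $r=\mu/\eta$ and $M=\max_sr(s)\ge1$, and let $\rho$ be a median of $r$ under $\eta$. For either choice of sign, set

$$
\lambda=\pm\frac1{9\theta M},\qquad v=\lambda(r-\rho),\qquad w=e^{v/2},
$$

and define $W^2=\mathbb E_\eta w^2$ and $E=\sum\eta(s)Q(s,s')(\nabla w)^2$. By stationarity, every function $f$ satisfies

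$$
\sum\eta(s)Q(s,s')\nabla f=0,\qquad\sum\eta(s)r(s)R(s,s')\nabla f=0.\tag{8}
$$

For all real $a,b$,

$$
(e^{b/2}-e^{a/2})^2\le\big[(b-1)e^b-(a-1)e^a\big]-a(e^b-e^a).
$$

Indeed, the right side minus the left side equals $2e^b(e^{-x}-1+x)\ge0$, where $x=(b-a)/2$.

Take $a=v(s)$ and $b=v(s')$, and sum against $\eta(s)Q(s,s')$. By the first identity in (8), the bracket and the term containing $\rho$ vanish. The second identity then gives

$$
E\le-\lambda\sum\eta(s)r(s)Q(s,s')\nabla(w^2)=\lambda\sum\eta(s)r(s)(R-Q)(s,s')\,\nabla(w^2).
$$

Since $1\le\eta(s')/m$, we have $\sum\eta(s)(w(s)^2+w(s')^2)\le2W^2/m$. We now apply (7). For its first term, we write $|\nabla(w^2)|=|\nabla w|(w(s)+w(s'))$ and use Cauchy–Schwarz. The result is

$$
E\le\frac1{9\theta}\left(\frac{4\beta W\sqrt E}{\sqrt m}+\frac{2\beta^2W^2}m\right)=\frac49W\sqrt{\gamma E}+\frac29\theta\gamma W^2 .
$$

Thus $u=\sqrt{E/\gamma}/W$ satisfies $u^2\le\frac49u+\frac2{81}$, which forces $u\le\frac12$.

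*Step 2: the stationary distribution.* By (2) with $f=g=w$, we have $\mathrm{Var}_\eta w\le E/(2\gamma)\le W^2/8$. The number $1$ is a median of $w$, and a mean lies within one standard deviation of any median. Hence

$$
\sqrt{7/8}\,W\le\mathbb E_\eta w\le1+W/\sqrt8,
$$

and so $W^2\le8/(\sqrt7-1)^2<3$.

We have shown that $\mathbb E_\eta e^{\lambda(r-\rho)}\le3$ for both signs of $\lambda$. Keeping a single term of the expectation gives $|r(s)-\rho|\le9\theta M\ln(3/m)$. Jensen's inequality and $\mathbb E_\eta r=1$ give $|1-\rho|\le9\theta M\ln3$. Adding the two bounds,

$$
\|r-1\|_\infty\le9\theta\ell M=0.36\,\varepsilon M.
$$

In particular $M\le1+0.09M$, so $M\le10/9$ and $\|r-1\|_\infty\le0.4\,\varepsilon$. Every stationary distribution of $R$ is therefore positive, which implies that $R$ is irreducible.

*Step 3: the gap.* For all $f,g$, we have $\sum\eta(s)(f(s)-g(s'))^2\le2V_\eta(f,g)/m$. The triangle inequality, the bound $|\sqrt R-\sqrt Q|\le\beta$ and (2) give

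$$
\Big(\sum\eta(s)R(s,s')(f(s)-g(s'))^2\Big)^{1/2}\ge(1-\sqrt2\,\theta)\sqrt{\gamma V_\eta(f,g)}.
$$

By Step 2, $\mu\ge(1-0.4\varepsilon)\eta$ and $V_\mu\le(1+0.4\varepsilon)V_\eta$. Since $\gamma(R)$ is the best constant in (2) for $R$,

$$
\gamma(R)\ge\frac{1-0.4\varepsilon}{1+0.4\varepsilon}(1-\sqrt2\,\theta)^2\gamma\ge(1-0.8\varepsilon)(1-0.04\varepsilon)\gamma\ge(1-\varepsilon)\gamma.\qquad\square
$$

## B. Sample Complexity of Transition Model Estimation

We use the standard construction of a trajectory from independent sequences (Billingsley, 1961). Each state $s$ has an i.i.d. sequence of actions drawn from $\pi^b(\cdot|s)$. Each pair $(s,a)$ has an i.i.d. sequence of successors drawn from $p(\cdot|s,a)$. Every visit consumes the next unused element.

Let $p_n(\cdot|s,a)$ be the empirical law of the first $n$ successors, so that $\check p(\cdot|s,a)=p_{N(s,a)}(\cdot|s,a)$ at visited pairs. Being sample means, the $p_n$ form a reverse martingale in $n$.

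### B.1. Concentration Lemmas

The first lemma uses classical hitting-time identities and a comparison of Dirichlet forms (see Aldous & Fill, 2002).

**Lemma B.1** (Hitting Times). *We have $\mathbb EN(s,a)\le(T+H)x^b(s,a)$ and $H\le\frac43t^b_{\rm mix}/\eta^b_{\min}$. Moreover, every policy $\pi$ with $\kappa(\pi)<\infty$ and $\gamma(P^\pi)>0$ satisfies*

$$
H\le\frac{2\kappa(\pi)}{\gamma(P^\pi)\,\eta^\pi_{\min}}.
$$

*Proof.* Let $B=P^{\pi^b}$, fix $z$, and put $h(s)=\mathbb E_s\tau_z$. First-step analysis and Kac's formula give $(I-B)h=\mathbf 1-\mathbf 1_z/\eta^b(z)$. Iterating,

$$
h-B^nh=\sum_{t<n}\big(\mathbf 1-B^t(\cdot,z)/\eta^b(z)\big).
$$

With $n=T$, this shows that the expected number of visits to $z$ is at most $(T+H)\eta^b(z)$, which gives the first claim.

Now evaluate the identity at $s$ and at $z$, subtract, and let $n\to\infty$:

$$
\eta^b(z)h(s)=\sum_{t\ge0}\big(B^t(z,z)-B^t(s,z)\big)\le\sum_{t\ge0}4^{-\lfloor t/t^b_{\rm mix}\rfloor}=\tfrac43t^b_{\rm mix}.
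$$

Here we used that the largest total variation distance between two rows of $B^t$ is submultiplicative in $t$, and is at most $1/4$ at $t=t^b_{\rm mix}$.

For the last claim, let $h_{\max}=\max_sh(s)$. Since $h(z)=0$,

$$
\sum_{s,s'}\eta^b(s)B(s,s')(h(s)-h(s'))^2=2\,\mathbb E_{\eta^b}[h\,(I-B)h]=2\,\mathbb E_{\eta^b}h\le2h_{\max}.
$$

By definition of $\kappa$, we have $x^b(s,a)\ge\eta^\pi(s)\pi(a|s)/\kappa(\pi)$. Hence $\eta^b(s)B(s,s')\ge\eta^\pi(s)P^\pi(s,s')/\kappa(\pi)$. By (2), the left side of the last display is then at least $2\gamma(P^\pi)\mathrm{Var}_{\eta^\pi}(h)/\kappa(\pi)$. Finally, $h$ takes both values $0$ and $h_{\max}$, so $\mathrm{Var}_{\eta^\pi}(h)\ge\eta^\pi_{\min}h_{\max}^2/2$. Rearranging completes the proof. $\square$

**Lemma B.2** (Coverage). *For every $u>0$, with probability at least $1-2|\mathcal S|e^{-T/(6H)}-|\mathcal S||\mathcal A|e^{-u}$, all pairs satisfy*

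$$
\max\{N(s,a),4u\}\ge Tx^b(s,a)/12.
$$

*Proof.* We use Khas'minskii's classical argument for exponential moments. Fix $z$ and define $\lambda$ by $e^\lambda-1=1/(2H)$. Since $H\ge1$, we have $\lambda\ge1/(3H)$. Let $\tau$ be either $\tau_z$ or the return time $\tau_z^+$, and put $\Phi_n=\max_s\mathbb E_se^{\lambda(\tau_z\wedge n)}$. We have the identity

$$
e^{\lambda(\tau\wedge n)}=1+(e^\lambda-1)\sum_{t=1}^{\tau\wedge n}e^{\lambda(\tau\wedge n-t)}.
$$

Applying the Markov property at each time $t$ gives $\mathbb E_se^{\lambda(\tau\wedge n)}\le1+\Phi_n\mathbb E_s\tau/(2H)$.

Taking $\tau=\tau_z$ yields $\Phi_n\le2$, hence $\mathbb E_se^{\lambda\tau_z}\le2$. Taking $\tau=\tau_z^+$ then yields $\mathbb E_ze^{\lambda\tau_z^+}\le1+1/(H\eta^b(z))$.

Let $n_z=\lceil T\eta^b(z)/6\rceil$. The time of the $n_z$-th visit to $z$ is $\tau_z$ plus $n_z-1$ independent return times. By Markov's inequality, it is at least $T$ with probability at most

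$$
2\exp\Big(\frac{n_z-1}{H\eta^b(z)}-\frac T{3H}\Big)\le2e^{-T/(6H)}.
$$

Pairs with $Tx^b(z,a)\le48u$ need no argument. For any other pair, the number of occurrences of $a$ among the first $n_z$ actions at $z$ is binomial with mean at least $Tx^b(z,a)/6>8u$. By Chernoff's bound, it falls below half its mean with probability at most $e^{-u}$. A union bound concludes the proof. $\square$

**Lemma B.3** (Confidence Set). *If $T\ge6H\iota$, then with probability at least $1-\delta$ we have $P\in\mathcal Q$ and $U(\pi)\le48\,\iota\,\kappa(\pi)/T$ for every $\pi$.*

*Proof.* Write $\bar n=Tx^b(s,a)$. Lemma B.2 with $u=\iota$ gives $\beta(s,a)^2\le48\iota/\bar n$, and hence the bound on $U$.

Pairs with $N(s,a)\le4\iota$ have $\beta(s,a)=1$ and impose no constraint on $\mathcal Q$. This includes all pairs with $\bar n=0$. For $\bar n>0$, Lemma B.1 and Markov's inequality give $N(s,a)<2e^\iota\bar n$, except with probability $e^{-\iota}$.

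Put $n_j=2^j\bar n/12$ for integers $0\le j\le\log_2(24e^\iota)$. Since $e^\iota\ge24$, there are at most $e^\iota$ such indices. By Doob's inequality for reverse submartingales, the Chernoff bound for a Bernoulli mean at sample size $\lceil n_j\rceil$ holds uniformly over $n\ge n_j$. The binary relative entropy satisfies $\mathrm{kl}(x,p)\ge(\sqrt x-\sqrt p)^2$. Therefore

$$
\mathbb P\Big(\exists n\ge n_j:\ \big(\sqrt{p_n(s'|s,a)}-\sqrt{p(s'|s,a)}\big)^2>2\iota/n_j\Big)\le2e^{-2\iota}.
$$

Exclude these events for all $s,a,s',j$. If $N(s,a)>4\iota$, then $\bar n/12\le N(s,a)<2e^\iota\bar n$, so $n_j\le N(s,a)<2n_j$ for some $j$. The squared error is then at most $2\iota/n_j\le4\iota/N(s,a)=\beta(s,a)^2$.

The total failure probability is at most $(2|\mathcal S|+2|\mathcal S||\mathcal A|+2|\mathcal S|^2|\mathcal A|)e^{-\iota}\le\delta$. $\square$

### B.2. Proof of Theorem 5.1

Let $u=\ln(3|\mathcal S||\mathcal A|/\delta)$ and $n_0=\lceil T\eta^b_{\min}\xi/12\rceil$. For $C$ large enough, $T\eta^b_{\min}\xi>48u$ and $T\ge6H\ln(6|\mathcal S|/\delta)$. By Lemma B.2, all counts are at least $n_0$ with probability at least $1-2\delta/3$.

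Fix a pair and let $Y=\sup_{n\ge n_0}\|p_n-p\|_2$. By Pinelis (1994, Theorem 3.5), a sum of $n$ independent centered vectors of Euclidean norm at most $a$ has norm at least $x$ with probability at most $2e^{-x^2/(2na^2)}$. With $a=\sqrt2$, this gives

$$
\mathbb P(\|p_{n_0}-p\|_2\ge x)\le2e^{-n_0x^2/4}.
$$

Integrating the tail yields $\mathbb Ee^{n_0\|p_{n_0}-p\|_2^2/8}\le3$. Doob's $L^2$ inequality for the reverse submartingale $e^{n_0\|p_n-p\|_2^2/16}$ then gives $\mathbb Ee^{n_0Y^2/8}\le12$.

The variables $Y$ of different pairs are independent. By Markov's inequality, with probability at least $1-\delta/3$,

$$
\sum_{s,a}Y_{s,a}^2\le\frac8{n_0}\Big(|\mathcal S||\mathcal A|\ln12+\ln\frac3\delta\Big)\le\varepsilon^2 .
$$

On both events, $\|\check P-P\|_F\le\varepsilon$. Finally, $\|\widehat P-\check P\|_F\le2\upsilon\sqrt{|\mathcal S||\mathcal A|}\le\varepsilon$, and the bound on $H$ is part of Lemma B.1. $\square$

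## C. Error Propagation

### C.1. Proof of Theorem 5.3

By Lemma B.1, $H\le2\kappa(\pi^*)/(\gamma^*\tilde\eta_{\min})$, so (6) implies $T\ge6H\iota$. We work on the event of Lemma B.3.

*Certified triples are accurate.* Let $(\eta,\pi,Q)$ be certified. Both $P$ and $Q$ lie in $\mathcal Q$. The triangle inequality in $\ell^2(\pi(\cdot|s))$ and (5) give

$$
\Big(\sqrt{Q^\pi(s,s')}-\sqrt{P^\pi(s,s')}\Big)^2\le\sum_a\pi(a|s)\Big(\sqrt{q(s'|s,a)}-\sqrt{p(s'|s,a)}\Big)^2\le4U(\pi)\le\frac{\varepsilon^2\gamma(Q^\pi)}{625\Lambda(\eta)}.
$$

Since $U(\pi)>0$, we also have $\gamma(Q^\pi)>0$. Theorem 4.2 yields

$$
\|\eta^\pi/\eta-1\|_\infty\le\varepsilon,\qquad\gamma(P^\pi)\ge(1-\varepsilon)\gamma(Q^\pi).\tag{9}
$$

*The optimum is certified.* By Lemma B.3 and (6),

$$
2500\,\Lambda(\tilde\eta)U(\pi^*)\le120000\,\Lambda(\tilde\eta)\,\iota\,\kappa(\pi^*)/T\le\varepsilon^2\gamma^*.
$$

Thus $(\tilde\eta,\pi^*,P)$ is certified.

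*Part (a).* This triple is a candidate, so the selected triple has $\gamma(Q^{\hat\pi})\ge\gamma^*$. Both claims follow from (9).

*Part (b).* Let $\mathcal D^*=\mathcal D(\bar\eta\|\tilde\eta)$. By (9) and Assumption 3.1, every certified triple satisfies

$$
\mathcal D^*\le\mathcal D(\bar\eta\|\eta^\pi)\le\mathcal D(\bar\eta\|\eta)+L\varepsilon.
$$

Hence $\widehat{\mathcal D}\le\mathcal D^*\le\widehat{\mathcal D}+L\varepsilon$. The triple $(\tilde\eta,\pi^*,P)$ is again a candidate, and (4) follows as in (a). The returned policy satisfies $\mathcal D(\bar\eta\|\eta^{\hat\pi})\le\widehat{\mathcal D}+2L\varepsilon\le\mathcal D^*+2L\varepsilon$. $\square$

### C.2. Proof of Corollary 5.4

The left side is always at most $\gamma^*$, so we may assume $\gamma^*>0$. Define $\varepsilon$ by

$$
\varepsilon^2=\frac{120000\,\Lambda(\bar\eta)\,\iota}{\eta^b_{\min}\xi\gamma^*T}.
$$

It suffices to prove the bound $4\varepsilon\gamma^*$, which is trivial if $\varepsilon>1/4$.

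Otherwise (6) holds, and we work on the event of Lemma B.3. The triple $(\bar\eta,\pi^*,P)$ is feasible, so the selected triple has gap at least $\gamma^*$. Since $U(\hat\pi)\le48\iota/(T\eta^b_{\min}\xi)$, the selected triple satisfies (5). By (9), the suboptimality is at most $\varepsilon\gamma^*$. $\square$

## D. Lower Bounds

Consider two kernels with the same behavioral policy and initial state. By the chain rule, the relative entropy between their trajectory laws is

$$
\sum_{s,a}\mathbb E[N(s,a)]\,\mathrm{KL}\big(p(\cdot|s,a)\,\|\,p'(\cdot|s,a)\big).\tag{10}
$$

We bound each row's relative entropy by its $\chi^2$ divergence. We also use the following form of Assouad's argument (see Tsybakov, 2009).

**Lemma D.1.** *Let $(\mathbb P_\omega)$ be laws indexed by $\omega\in\{1,2\}^k$. Let $\phi_i(1),\phi_i(2)\ge0$ be statistics with $\phi_i(1)+\phi_i(2)\le1$, and put $\mathcal L=\frac1k\sum_i(1-\phi_i(\omega_i))$. If $\mathbb P_\omega(\mathcal L\le1/12)\ge3/4$ for all $\omega$, then $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})\ge2/9$ for some $\omega,\omega'$ that differ in one coordinate.*

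*Proof.* The hypothesis gives $\mathbb E_\omega\mathcal L\le1/3$. If $\omega,\omega'$ differ only at $i$, their expected losses at coordinate $i$ sum to at least $1-\|\mathbb P_\omega-\mathbb P_{\omega'}\|_{\rm TV}$. Averaging over $\omega$ and $i$ shows that one of these distances is at least $1/3$. Pinsker's inequality concludes the proof. $\square$

### D.1. Proof of Theorem 5.2

Let $\pi^b$ play each of the first $|\mathcal A|-1$ actions with probability $\xi_0$, and the last action otherwise. It suffices to prove each term of the bound separately.

*The terms in $\varepsilon$.* Set $p(s'|s,a)=b$ for $s'\ge3$. Give states $1$ and $2$ the probabilities

$$
\tfrac12\big(1-(|\mathcal S|-2)b\big)\pm\vartheta(s,a).
$$

Here $\vartheta(s,a)\in\{\alpha,-\alpha\}$ on the $k=(|\mathcal S|-2)(|\mathcal A|-1)\ge|\mathcal S||\mathcal A|/4$ pairs with $s\ge3$ and $a<|\mathcal A|$, and $\vartheta=0$ elsewhere.

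For $\alpha\le1/8$, the first two entries of each row are at least $1/4$, and any two rows are within $1/4$ in total variation. The MDP is thus ergodic, with $\eta^b_{\min}=b$ and $t^b_{\rm mix}\le2$. Start at state $1$. By (10), changing one sign gives relative entropy at most $32\,Tb\xi_0\alpha^2$.

Take $\alpha^2=24\varepsilon^2/k$. Since $\vartheta=P(e_1-e_2)/2$, an estimate with spectral error at most $2\varepsilon$ recovers $\vartheta$ with squared Euclidean error at most $2\varepsilon^2$. It therefore gets at most $k/12$ signs wrong. Lemma D.1 gives $T\ge ck/(b\xi_0\varepsilon^2)$.

Next take $\alpha=2\varepsilon$. Two kernels that differ in one sign are at spectral distance $4\sqrt2\,\varepsilon>4\varepsilon$, so the estimator distinguishes them. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $128\,Tb\xi_0\varepsilon^2\ge\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$.

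*The term in $\tau$.* Split $\mathcal S$ into $k=\lfloor(|\mathcal S|-1)/2\rfloor\ge|\mathcal S|/4$ two-state blocks $C_1,\dots,C_k$ and a remaining block $C_0$ of one or two states. Let $\nu$ put mass $2b$ on each state outside $C_0$ and spread the rest, which is at least $1/2$, uniformly on $C_0$.

Under every action, the next state is drawn from $\nu$ with probability $\rho=3/\tau\le1/2$. Otherwise it is drawn from a law $\nu_j$ on the current block $C_j$. The law $\nu_0$ is uniform, and each other $\nu_j$ is either $(\frac14,\frac34)$ or $(\frac34,\frac14)$. Each block has stationary mass $\nu(C_j)$, so $\eta^b_{\min}\ge b$. Also $(1-\rho)^\tau<1/8$, so $t^b_{\rm mix}\le\tau$.

Distinct kernels in this family differ by at least $1/4>4\varepsilon$ in some entry, so a successful estimate identifies every $\nu_j$. Draw the $\nu_j$ independently and uniformly, and start in $C_0$. Given a trajectory that misses a block, the estimator fails with probability at least $1/2$.

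Each block $C_j$ with $j\ge1$ is missed with probability $y=(1-4b\rho)^T\ge e^{-8b\rho T}$. Two given blocks are both missed with probability $(1-8b\rho)^T\le y^2$. The second moment method gives $2\delta\ge ky/(1+ky)$, so $ky\le3\delta$. Since $|\mathcal S|/\delta\ge32$, we conclude that

$$
T\ge\frac\tau{24b}\ln\frac{|\mathcal S|}{12\delta}\ge c\,\frac\tau b\ln\frac{|\mathcal S|}\delta.\qquad\square
$$

### D.2. Proof of Theorem 5.5

*The family.* The states are $z$, $z'$ and $1,\dots,k$, where $k=|\mathcal S|-2$. Put

$$
\alpha=2m\le\tfrac1{16},\qquad\varphi=4\gamma\alpha\le\alpha,\qquad\Delta=32\varepsilon\le\tfrac12,\qquad\xi=4|\mathcal S|/K\le1/|\mathcal A|.
$$

Fix $\omega\in\{1,2\}^k$ and set $\omega_{z'}=1$. From $z$, every action leads to $z'$. From $s\ne z$, the transitions are as follows, with the remaining probability spread uniformly on $\{1,\dots,k\}$.

| Action | To $z$ | To $z'$ |
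|---|---|---|
| $a=\omega_s$ | $\alpha$ | $\varphi$ |
| $a=3-\omega_s$ | $\alpha$ | $(1-\Delta)\varphi$ |
| $a\ge3$ | $1/4$ | $0$ |

Every policy induces an irreducible chain with self-loops, so the MDP is ergodic. The trajectory starts at $z$.

For a policy $\pi$, let $\bar\alpha$ and $\bar\varphi$ be the stationary probabilities of moving to $z$ and to $z'$, given that the current state is not $z$. Then $\bar\alpha\ge\alpha$, $\bar\varphi\le\varphi$ and $\bar\alpha+\bar\varphi\le1/4$. The balance equations give

$$
\eta^\pi(z)=\frac{\bar\alpha}{1+\bar\alpha},\qquad\eta^\pi(z')=\frac{\bar\alpha+\bar\varphi}{1+\bar\alpha},\qquad\eta^\pi(i)=\frac{1-\bar\alpha-\bar\varphi}{k(1+\bar\alpha)}\ge\frac3{5k}.
$$

*The gap.* The correlation between $\mathbf 1\{S_0=z\}$ and $\mathbf 1\{S_1=z'\}$ shows that

$$
\sigma_2(P^\pi)^2\ge\frac{\eta^\pi(z)(1-\eta^\pi(z'))}{\eta^\pi(z')(1-\eta^\pi(z))}=\frac{\bar\alpha(1-\bar\varphi)}{\bar\alpha+\bar\varphi}=:\psi(\bar\alpha,\bar\varphi).\tag{11}
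$$

Let $\pi_\omega$ play $\omega_s$ at every $s\ne z$. For this policy, (11) is an equality. Indeed, all rows except that of $z$ coincide, so $\mathbb E[g(S_1)|S_0]$ is an affine function of $\mathbf 1\{S_0=z\}$ for every $g$. In turn, $\mathbb P(S_0=z|S_1)$ is a multiple of $\mathbf 1\{S_1=z'\}$.

The function $\psi$ is nondecreasing in its first argument and nonincreasing in its second. Hence $\pi_\omega$ maximizes the gap among all policies. Its stationary distribution does not depend on $\omega$, and we take it as $\bar\eta$. Then $\bar\eta_{\min}\ge m$ and

$$
\gamma^*\ge\frac{1-\psi(\alpha,\varphi)}2=\frac{\varphi(1+\alpha)}{2(\alpha+\varphi)}\ge\frac\varphi{4\alpha}=\gamma .
$$

For an arbitrary $\pi$, put $\mathcal L=\frac1k\sum_i(1-\pi(\omega_i|i))$ and $x=\frac34\Delta\mathcal L$. Given that the current state is not $z$, each state $i$ has probability at least $3/(4k)$. Therefore $\bar\varphi\le(1-x)\varphi$, and (11) gives

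$$
\frac{1-\sigma_2(P^\pi)^2}{1-\psi(\alpha,\varphi)}\le\frac{(1-x)(\alpha+\varphi)}{\alpha+(1-x)\varphi}=1-\frac{x\alpha}{\alpha+(1-x)\varphi}\le1-\frac x2 .
$$

Since $\sigma_2(P^\pi)\ge\sigma_2(P^{\pi_\omega})$, it follows that $\gamma(P^\pi)\le(1-12\varepsilon\mathcal L)\gamma^*$. Thus (4) forces $\mathcal L\le1/12$.

*The data.* Let $\pi^b$ play actions $1$ and $2$ with probability $\xi$ each, and split the remaining mass $1-2\xi\ge1/3$ equally among the other actions. All action probabilities are at least $\xi$. Under this policy $\bar\alpha\ge1/12$, so

$$
\eta^b_{\min}\ge\min\Big\{\frac1{13},\frac3{5k}\Big\}\ge\frac1{4|\mathcal S|},
$$

and hence $1/(\eta^b_{\min}\xi)\le K$.

All rows of $P^{\pi^b}$ other than that of $z$ coincide. Two copies of the chain can therefore be coupled in one step unless exactly one of them is at $z$. That situation persists for another step with probability at most $1/4$. The copies fail to meet by time $3$ with probability at most $1/16$, so $t^b_{\rm mix}\le3$.

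*Conclusion.* Changing $\omega_i$ alters only the rows $(i,1)$ and $(i,2)$. Each is visited at most $T\xi/k$ times in expectation. Each has $\chi^2$ divergence at most $(\Delta\varphi)^2(2/\varphi+4/3)\le3\Delta^2\varphi$. Lemma D.1 with $\phi_i=\hat\pi(\cdot|i)$, together with (10), gives $6T\xi\Delta^2\varphi/k\ge2/9$. Since $k\ge|\mathcal S|/2$,

$$
T\ge\frac k{27\,\xi\Delta^2\varphi}\ge c\,\frac K{\gamma\,m\,\varepsilon^2}.\qquad\square
$$
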